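\documentclass[10pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\spn}{span}
\newcommand{\vs}{v^\star_\alpha}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Lower bounds for multi-steepest descent]{Time domain decomposition can make steepest descent arbitrarily slower for parabolic optimal control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Riahi's enhanced steepest descent computes one optimal step-length for each time-window of a parabolic control problem. We prove that this decomposition can create the slow convergence that it is meant to remove. We consider distributed control of the heat equation with a final-time target and Tikhonov parameter $\alpha$, starting from the zero control. Suppose that the control acts on the whole domain, and that the initial mismatch with the target involves finitely many eigenvalues of the Laplacian, at least two. Then, for every partition into two or more windows and for small $\alpha$ and $\varepsilon$, the method needs $\Theta(\alpha^{-1}\log(1/\varepsilon))$ iterations to compute the control to accuracy $\varepsilon$. Plain steepest descent needs $O(\log(1/\varepsilon))$, independently of $\alpha$. For an arbitrary open control region and each partition, we construct a target, independent of $\alpha$, with the same lower bound, on which plain steepest descent converges uniformly in $\alpha$. For uniform partitions, the constants in both results are independent of the number of windows.
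\end{abstract}

\maketitle

\section{Introduction}

A common way to accelerate a descent method is to replace its line-search by a minimization over several directions. Multiple search direction, multipreconditioned and enlarged conjugate gradient methods are of this type \cite{Gu,BG,GMN}. Riahi \cite{Riahi} applied the idea to steepest descent for the optimal control of the heat equation. His algorithm cuts the gradient into $n$ time-windows and optimizes the $n$ step-lengths jointly. From a given point, one such iteration is never worse than a plain one. The convergence factor stated in \cite[Theorem 4.2]{Riahi} is
\[
1-\frac{4\kappa}{\kappa(H_k)(\kappa+1)^2},
\]
where $\kappa(H_k)$ is the condition number of the linear system for the step-lengths, and $\kappa$ is that of the Hessian. The latter has order $1/\alpha$, where $\alpha$ is the Tikhonov parameter. The experiments of \cite{Riahi} with $\alpha=10^{-8}$ suggest a much better behavior when $n$ is large.

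We ask how far this estimate can be improved for fixed data and the zero initial control. The factor $\kappa(H_k)$ can be dropped, by the Kantorovich inequality. We show that the order in $\alpha$ cannot be improved, however many windows are used. Moreover, the slow convergence occurs on problems that plain steepest descent solves at a cost \emph{independent of $\alpha$}.

Our first result, Theorem~\ref{thm:full}, concerns control on the whole domain. It covers every initial mismatch that is a finite combination of eigenfunctions. If the mismatch is an eigenfunction, both methods stop after one step. In every other case, the number of iterations needed for accuracy $\varepsilon$ in the control is, for small $\alpha$ and $\varepsilon$,
\[
O\Big(\log\frac1\varepsilon\Big)\quad\text{if } n=1,
\qquad\qquad
\Theta\Big(\frac1\alpha\log\frac1\varepsilon\Big)\quad\text{for every partition with } n\ge2 .
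\]
The constants depend on the data. Our second result, Theorem~\ref{thm:local}, concerns an arbitrary open control region. For each partition with $n\ge2$ it gives a target with the same lower bound, on which the plain method converges uniformly in $\alpha$. In both theorems one set of constants serves all uniform partitions, so letting $n$ grow as $\alpha\to0$ does not help.

The worst-case and asymptotic behavior of plain steepest descent is classical \cite{Akaike,Forsythe}. For restarted GMRES on nonsymmetric systems, Embree \cite{Embree} showed that a larger search space can give slower convergence. Closest to our mechanism is the observation that coordinatewise or blockwise adaptive steps can lead to a solution of an underdetermined system other than the one of least norm \cite{Wilson,ZK}. The comparison of convergence bounds for row and column methods in ridge regression \cite{HNR} is also related. Recent analyses of time decomposition in parabolic control \cite{GL,LV,CL} concern different methods, which exchange interface data between windows. We know of no published lower bound for the algorithm of \cite{Riahi}.

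In our problem, unequal step-lengths create a component of the control that has no effect on the final state. The Hessian acts on it as multiplication by $\alpha$, so one step of length $1/\alpha$ would remove it, and an exact line-search is free to take such a step. We must prove that this component really appears, and that the line-searches do not remove it quickly. The first point follows from a sign pattern of the step-lengths, or from a rigidity property of solutions of the heat equation. The second follows from the window-by-window orthogonality of successive gradients.

Section 2 treats both iterations for a general least-squares problem. Section 3 describes the control problem, and Section 4 proves the two theorems. Section 5 evaluates the bounds on a test problem, and Section 6 concludes. The Appendix recalls the rule of signs that we use.

All Hilbert spaces are real, with inner product $\ip\cdot\cdot$ and norm $\|\cdot\|$. We write $x\otimes x$ for the operator $y\mapsto\ip xy x$. Arithmetic is exact, and every iteration starts from zero.

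\section{Enhanced steepest descent iterations}

Let $L:U\to Y$ be a nonzero bounded operator between Hilbert spaces, and let $\pi_1,\dots,\pi_n$ be mutually orthogonal projections of $U$ with sum $I$. For $r\in Y$ and $\alpha>0$ we minimize
\begin{equation}\label{eq:J}
J(v)=\tfrac12\|Lv-r\|^2+\tfrac\alpha2\|v\|^2 .
\end{equation}
Put
\[
A=\alpha I+L^*L,\qquad G=LL^*,\qquad G_i=L\pi_iL^*,\qquad \mathcal V(g)=\spn\{\pi_1g,\dots,\pi_ng\}.
\]
The minimizer is $\vs=L^*(\alpha+G)^{-1}r$. The \emph{enhanced iteration} is
\begin{equation}\label{eq:alg}
v^0=0,\qquad g^k=\nabla J(v^k),\qquad v^{k+1}=\operatorname*{argmin}_{v\in v^k+\mathcal V(g^k)}J(v).
\end{equation}
This is the iteration of Algorithms 2 and 3 in \cite{Riahi}, where the minimizer is computed by a Newton formula. The \emph{plain iteration} is the case $n=1$, and we denote its iterates by $u^k$. For the iteration under discussion, $e^k$ is the iterate minus $\vs$, and $E_k=\ip{e^k}{Ae^k}$ is twice the excess cost.

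We call $r$ \emph{reachable} if it lies in the range of $L$. Then $v^\dagger$ denotes the solution of $Lv=r$ that is orthogonal to $\ker L$.

\begin{definition}\label{def:stall}
For fixed $L$, $(\pi_i)$ and $r$, the enhanced iteration \emph{stalls} if there are constants $c,C,\alpha_0>0$ such that
\begin{equation}\label{eq:stall}
c\,e^{-C\alpha k}\le\|v^k-\vs\|\le C\,e^{-c\alpha k}\qquad\text{for all } 0<\alpha\le\alpha_0,\quad k\ge1 .
\end{equation}
\end{definition}

In that case the first $k\ge1$ with $\|v^k-\vs\|\le\varepsilon$ has exact order $\alpha^{-1}\log(1/\varepsilon)$, for $\varepsilon$ below a threshold independent of $\alpha$. For reachable $r\neq0$ the lower bound also applies to the relative error in the cost. Indeed, $E_k\ge\alpha\|e^k\|^2$ and $2J(\vs)\le\alpha\|v^\dagger\|^2$, so
\begin{equation}\label{eq:rel}
\frac{J(v^k)-J(\vs)}{J(\vs)}\ge\frac{E_k}{\alpha\|v^\dagger\|^2}\ge\frac{\|e^k\|^2}{\|v^\dagger\|^2}.
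\end{equation}

We use the Kantorovich bound in its usual form \cite{KA}: if the Hessian has spectrum in $[a,b]\subset(0,\infty)$, a plain step multiplies the excess cost by at most $((b-a)/(b+a))^2$. The next proposition collects essentially standard facts about the plain iteration. The Cauchy sequence argument in (b) is the one used for the Landweber iteration in \cite{HNS}.

\begin{prop}\label{prop:plain}
\textup{(a)} Let $r$ be a finite combination of eigenvectors of $G$ with eigenvalues in $[a,b]$, $a>0$. Then the plain iteration satisfies, for every $\alpha>0$,
\[
a\|u^k-\vs\|^2\le E_k\le\|r\|^2\Big(\frac{b-a}{b+a}\Big)^{2k}.
\]
\textup{(b)} Let $r=Lv^\dagger$, where $v^\dagger$ ranges over a relatively compact subset of $(\ker L)^\perp$. Then $\|u^k-\vs\|\to0$ as $k\to\infty$, uniformly in $v^\dagger$ and in $\alpha\in(0,1]$.
\end{prop}

\begin{proof}
(a) The images of these eigenvectors under $L^*$ span an $A$-invariant subspace containing $\vs$ and all iterates. On it the spectrum of $A$ lies in $[a+\alpha,b+\alpha]$. Also $E_0\le2J(0)=\|r\|^2$.

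(b) Allow $\alpha=0$, with $v_0^\star=v^\dagger$. The errors stay in $(\ker L)^\perp$, where $A$ is injective. While $e^k\ne0$, we have $e^{k+1}=e^k-t_kAe^k$ with $t_k\ge1/\|A\|$ and $E_k-E_{k+1}=t_k\|Ae^k\|^2$. Hence
\begin{equation}\label{eq:fejer}
\|e^k\|^2-\|e^{k+1}\|^2=t_k(E_k+E_{k+1}).
\end{equation}
For $j<k$, the Cauchy--Schwarz inequality and the monotonicity of $E_l$ give
\[
|\ip{e^j-e^k}{e^k}|\le\sum_{l=j}^{k-1}t_lE_l\le\|e^j\|^2-\|e^k\|^2 .
\]
Thus $\|e^j-e^k\|^2\le3(\|e^j\|^2-\|e^k\|^2)$, and $e^k$ converges. The limit is zero because $\sum E_k<\infty$.

The initial error $-\vs$ depends continuously on $(\alpha,v^\dagger)\in[0,1]\times(\ker L)^\perp$, by the spectral theorem. One step is continuous in $(\alpha,e^k)$; at $e^k=0$ this follows from \eqref{eq:fejer}. So the continuous functions $\|e^k\|$ decrease pointwise to zero, and Dini's theorem gives uniform convergence on compact sets.
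\end{proof}

For the enhanced iteration, one slow step forces all later steps to be slow. This monotonicity is familiar for plain and $s$-step steepest descent \cite{Akaike,Forsythe}.

\begin{lemma}\label{lem:slow}
The enhanced iteration satisfies $E_{k+1}\le q^2E_k$, where $q=\|G\|/(\|G\|+2\alpha)$. If $E_j>0$ and $E_j-E_{j+1}\le\delta E_j$ with $0<\delta<1$, then
\[
E_k\ge(1-\delta)^{k-j}E_j,\qquad \|e^k\|^2\ge\frac{E_k}{\delta\|A\|}\qquad(k\ge j).
\]
\end{lemma}

\begin{proof}
The first assertion is the Kantorovich bound, since $g^k\in\mathcal V(g^k)$. Optimality in \eqref{eq:alg} gives $\ip{\pi_ig^{k+1}}{\pi_ig^k}=0$ for every $i$. Therefore
\begin{equation}\label{eq:orth}
\mathcal V(g^{k+1})\perp\mathcal V(g^k).
\end{equation}
Since $g^k=Ae^k$, it follows that
\[
\ip{Ae^k}{e^{k+2}}=\ip{Ae^k}{e^{k+1}}=E_{k+1}.
\]
By Cauchy--Schwarz, $E_{k+1}^2\le E_kE_{k+2}$. Thus $E_{k+1}\ge(1-\delta)E_k$ for all $k\ge j$. Comparison with a plain step gives
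\[
\|g^k\|^2/\|A\|\le E_k-E_{k+1}\le\delta E_k .
\]
Combine this with $E_k\le\|g^k\|\|e^k\|$.
\end{proof}

Let $P_x$ be the orthogonal projection onto $\mathcal V(L^*x)$. The finite-rank operator $LP_rL^*$ has range $\spn\{G_ir\}$. The next proposition treats the case that looks most favorable: the first search space already contains a control that reaches the target.

\begin{prop}\label{prop:one}
Suppose that $r\in\spn\{G_1r,\dots,G_nr\}$, and write $r=LP_rL^*\mu$. Put $\bar v=P_rL^*\mu$, and assume that $D:=\|\bar v-v^\dagger\|>0$. If $\beta\ge\|\mu\|^2/D^2$ and $0<\alpha\le1/(4\beta)$, then for all $k\ge1$
\begin{equation}\label{eq:one}
E_k\ge\tfrac34\alpha D^2e^{-2\beta\alpha k},\qquad
\frac{9D^2}{16\beta\|A\|}\,e^{-2\beta\alpha k}\le\|v^k-\vs\|^2\le\|\bar v\|^2q^{2(k-1)} .
\end{equation}
In particular, the enhanced iteration stalls, with constants depending only on $\|L\|$, an upper bound for $\|\mu\|$ and a positive lower bound for $D$.
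\end{prop}

\begin{proof}
Let $K=LP_rL^*$. The first iterate minimizes $J$ on the range of $P_r$, so $v^1=P_rL^*(\alpha+K)^{-1}r$. Since $r=K\mu$,
\[
\|r-Lv^1\|=\alpha\|(\alpha+K)^{-1}K\mu\|\le\alpha\|\mu\|.
\]
The inequality $t^2/(\alpha+t)\ge t-\alpha$ gives
\[
2J(v^1)=\alpha\ip{\mu}{K^2(\alpha+K)^{-1}\mu}\ge\alpha\|\bar v\|^2-\alpha^2\|\mu\|^2 .
\]
We have $2J(\vs)\le\alpha\|v^\dagger\|^2$ and $\|\bar v\|^2=\|v^\dagger\|^2+D^2$. Hence $E_1\ge\frac34\alpha D^2$.

Now $v^1\in\mathcal V(g^0)$ and $v^2-v^1\in\mathcal V(g^1)$. By \eqref{eq:orth}, $\|v^2\|\ge\|v^1\|$. The second step can therefore lower only the first term of $J$, and
\[
E_1-E_2\le\|r-Lv^1\|^2\le\alpha^2\beta D^2\le\tfrac43\alpha\beta E_1 .
\]
Apply Lemma~\ref{lem:slow} with $\delta=\frac43\alpha\beta\le\frac13$, and use $1-\delta\ge e^{-3\delta/2}$. This proves both lower bounds. The upper bound follows from $\alpha\|e^k\|^2\le q^{2(k-1)}E_1$ and $E_1\le2J(\bar v)=\alpha\|\bar v\|^2$.
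\end{proof}

\section{Application to a parabolic optimal control problem}

\subsection{Distributed optimal control problem}
Let $\Omega\subset\mathbb R^d$ be bounded, open and connected, and let $\Omega_c\subset\Omega$ be nonempty and open. Let $\Lambda=-\sigma\Delta$, $\sigma>0$, with homogeneous Dirichlet conditions, and let $\mathcal B$ be extension by zero from $\Omega_c$ to $\Omega$. The distributed problem of \cite{Riahi} is to minimize
\[
\tfrac12\|y(T)-y^{target}\|^2+\tfrac\alpha2\|v\|^2,\qquad\text{where}\quad
\partial_ty+\Lambda y=\mathcal Bv,\quad y(0)=y_0 .
\]
We write controls as functions of the remaining time $s=T-t$. The problem then has the form \eqref{eq:J}, with $U=L^2(0,T;L^2(\Omega_c))$, $Y=L^2(\Omega)$ and
\[
Lv=\int_0^Te^{-s\Lambda}\mathcal Bv(s)\,ds,\qquad
(L^*x)(s)=p_x(s):=\mathcal B^*e^{-s\Lambda}x,\qquad
r=y^{target}-e^{-T\Lambda}y_0 .
\]
We call $r$ the \emph{mismatch}. For a given $y_0$, choosing $r$ is the same as choosing the target.

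For $s>0$, the operator $e^{-s\Lambda}$ is compact and injective, and its range consists of functions that are real analytic in $\Omega$. Consequently
\begin{equation}\label{eq:uc}
p_x(s)\ne0\qquad\text{for } x\ne0,\ s>0,
\end{equation}
and $G$ and $L$ are compact.

\subsection{Time-domain decomposition algorithm}
A partition $0=s_0<s_1<\dots<s_n=T$ defines the windows $I_i=(s_{i-1},s_i)$. Thus $I_1$ is next to the final time. The \emph{mesh} is the largest length of a window, and $\pi_i$ is multiplication by the indicator of $I_i$. By \eqref{eq:uc}, each $G_i$ is injective, and for $x\ne0$
\begin{equation}\label{eq:P}
P_xL^*\mu=\frac{\int_{I_i}\ip{p_\mu(s)}{p_x(s)}\,ds}{\int_{I_i}\|p_x(s)\|^2\,ds}\;p_x\qquad\text{on } I_i .
\end{equation}
The following lemma will be used to check the hypothesis $D>0$ of Proposition~\ref{prop:one}.

\begin{lemma}\label{lem:rigid}
Let $r\ne0$ and $\theta\in L^\infty(0,T)$. If $\theta p_r\perp\ker L$, then $\theta$ is constant. Consequently, the enhanced iteration stalls whenever $r\in\spn\{G_ir\}$ and $r$ is not an eigenvector of $G$.
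\end{lemma}

\begin{proof}
Every element of $(\ker L)^\perp$ is an $L^2$ limit of functions $p_x$. It therefore solves $\partial_sv=\sigma\Delta v$ in distributions on $(0,T)\times\Omega_c$. For $\zeta\in C_c^\infty(\Omega_c)$, put $f(s)=\ip{p_r(s)}\zeta$, a smooth function on $(0,T)$. The equations for $p_r$ and $\theta p_r$ give $(\theta f)'=\theta f'$, that is, $f\theta'=0$. By \eqref{eq:uc}, we can choose $\zeta$ with $f\neq0$ near any given $s$. Hence $\theta'=0$.

In Proposition~\ref{prop:one} we have $\bar v=\theta p_r$ for a step function $\theta$. If $D=0$, then $\theta$ is constant and $r=\theta Gr$.
\end{proof}

\begin{lemma}\label{lem:fine}
Consider partitions indexed by $l$, with mesh tending to zero and associated projections $P^{(l)}_x$. Let $r_l\to r$ and $\mu_l\to\mu$ in $Y$, with $\mathcal B^*r\ne0$. Then
\begin{equation}\label{eq:limit}
P^{(l)}_{r_l}L^*\mu_l\to\theta p_r\ \text{ in } U,\qquad
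\theta(s)=\frac{\ip{p_\mu(s)}{p_r(s)}}{\|p_r(s)\|^2}.
\end{equation}
If also $r_l=LP^{(l)}_{r_l}L^*\mu_l$, then $r=L(\theta p_r)$. If moreover $\theta$ is not constant, then the corresponding numbers $D_l$ of Proposition~\ref{prop:one} have a positive limit.
\end{lemma}

\begin{proof}
The functions $p_{r_l}$ and $p_{\mu_l}$ converge uniformly on $[0,T]$ to the continuous functions $p_r$ and $p_\mu$, and $p_r$ vanishes nowhere on $[0,T]$. So \eqref{eq:limit} follows from \eqref{eq:P}, and applying $L$ gives the second assertion. Finally, $D_l$ tends to the norm of the projection of $\theta p_r$ onto $\ker L$, which is positive by Lemma~\ref{lem:rigid}.
\end{proof}

\section{Convergence analysis}

\subsection{Control on the whole domain}
Let $\Omega_c=\Omega$, and suppose that
\begin{equation}\label{eq:r}
r=\sum_{j=1}^mr_j\varphi_j,\qquad r_j\ne0,\qquad \Lambda\varphi_j=\lambda_j\varphi_j,\quad\|\varphi_j\|=1,\quad \lambda_1<\dots<\lambda_m .
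\end{equation}
Every nonzero finite combination of eigenfunctions has this form, after grouping equal eigenvalues. Put $Y_0=\spn\{\varphi_j\}$. All iterates take their values in $Y_0$, and
\[
G_i\varphi_j=\gamma_i(\lambda_j)\varphi_j,\qquad G\varphi_j=\gamma(\lambda_j)\varphi_j,\qquad
\gamma_i(\lambda)=\int_{I_i}e^{-2\lambda s}ds,\qquad\gamma=\sum_i\gamma_i .
\]
By Lemma~\ref{lem:signs} in the Appendix, a nontrivial combination of $\gamma_1,\dots,\gamma_l$ has at most $l-1$ zeros. Hence
\begin{equation}\label{eq:cheb}
\text{the matrix of values of $\gamma_1,\dots,\gamma_l$ at $l$ distinct points is invertible}\qquad(l\le n).
\end{equation}

When $m\le n$, this will allow us to use Proposition~\ref{prop:one}. When $m>n$, we first study the iteration with $\alpha=0$. For $z\in Y_0\setminus\{0\}$, let $F(z)$ be the component of $z$ orthogonal to $\spn\{G_iz\}$, and put $\rho(z)=\|F(z)\|/\|z\|$. Let $\mathcal O\subset Y_0$ be the open set of vectors with at least $n+1$ nonzero coordinates.

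\begin{prop}\label{prop:sign}
Let $m>n\ge2$.
\begin{enumerate}
\item[(a)] We have $\bar\rho:=\sup\rho<1$, and $\rho(z)>0$ if and only if $z\in\mathcal O$. For $t>0$, the set $\{\|z\|=1,\ \rho(z)\ge t\}$ is compact. On $\mathcal O$,
\[
F(z)=z-\sum_i\theta_i(z)G_iz,
\]
with unique coefficients $\theta_i$, which are smooth and homogeneous of degree zero.
\item[(b)] If $z\in\mathcal O$, then $\rho(F(z))\ge\rho(z)$.
\item[(c)] If $z\in\mathcal O$, then $(-1)^{i-1}\theta_i(z)>0$ for all $i$, and the last coordinate of $F(z)$ is a positive multiple of $z_m$.
\end{enumerate}
\end{prop}

\begin{proof}
(a) Since $Gz\in\spn\{G_iz\}$, we have $\rho\le1-\gamma(\lambda_m)/\gamma(\lambda_1)$. If $z\notin\mathcal O$, then \eqref{eq:cheb} gives $F(z)=0$. If $z\in\mathcal O$, then \eqref{eq:cheb} shows that the $G_iz$ are independent, and the normal equations give the assertions on $\theta_i$. In this case
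\[
F(z)_j=R(\lambda_j)z_j,\qquad R=1-\sum_i\theta_i(z)\gamma_i .
\]
By Lemma~\ref{lem:signs}, $R$ has at most $n$ zeros, so $F(z)\ne0$. Finally, $\rho(z)=\inf_{t\in\mathbb R^n}\|z-\sum t_iG_iz\|/\|z\|$ is upper semicontinuous, which gives compactness.

(b) By symmetry of $G_i$, the vector $z$ is orthogonal to every $G_iF(z)$. Hence
\[
\|F(F(z))\|\,\|z\|\ge\ip{F(F(z))}z=\ip{F(z)}z=\|F(z)\|^2 .
\]

(c) The relations $\ip{F(z)}{G_iz}=0$ say that the nonzero exponential sum
\[
s\mapsto\sum_jz_j^2R(\lambda_j)e^{-2\lambda_js}
\]
has integral zero on each window. It therefore has at least $n$ distinct zeros. By Lemma~\ref{lem:signs}, its coefficients change sign at least $n$ times. Thus $R$ has $n$ zeros in $(\lambda_1,\lambda_m)$. By the same lemma, the sequence $(1,-\theta_1,\dots,-\theta_n)$ has $n$ sign changes, and $R$ has no other zero. Since $R(\lambda)\to1$ as $\lambda\to\infty$, we get $R(\lambda_m)>0$.
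\end{proof}

So, for $\alpha=0$ and $m>n$, the algorithm moves \emph{up} the gradient on every second window, at every iteration.

\begin{theorem}\label{thm:full}
Let $\Omega_c=\Omega$, and let $r$ have the form \eqref{eq:r} with $m\ge2$.
\begin{enumerate}
\item[(a)] For every $\alpha>0$, the plain iteration satisfies
\[
\|u^k-\vs\|\le\frac{\|r\|}{\sqrt{\gamma(\lambda_m)}}\left(\frac{\gamma(\lambda_1)-\gamma(\lambda_m)}{\gamma(\lambda_1)+\gamma(\lambda_m)}\right)^k .
\]
\item[(b)] For every partition with $n\ge2$, the enhanced iteration stalls.
\item[(c)] Given a sequence of such partitions with mesh tending to zero, the constants in \eqref{eq:stall} can be chosen the same for all of them. This applies to the uniform partitions with $n=2,3,\dots$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) is Proposition~\ref{prop:plain}(a). If $m\le n$, then $\spn\{G_ir\}=Y_0$ by \eqref{eq:cheb}. Since $\gamma$ is strictly decreasing, $r$ is not an eigenvector of $G$, and Lemma~\ref{lem:rigid} proves (b). We now prove (b) for $m>n$, in four steps.

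\smallskip
\emph{Step 1: the unregularized controls stay away from $v^\dagger$.}
For $z\in\mathcal O$, put $S(z)=\sum_i\theta_i(z)\pi_iL^*z$, so that $F(z)=z-LS(z)$. Define
\[
\hat z^0=r,\quad \hat v^0=0,\qquad \hat z^{k+1}=F(\hat z^k),\quad \hat v^{k+1}=\hat v^k+S(\hat z^k).
\]
By Proposition~\ref{prop:sign}, every $\hat z^k$ lies in $\mathcal O$, and its last coordinate has the sign of $r_m$. On $I_2$, the $\varphi_m$-coordinate of $\hat v^k$ is
\[
e^{-\lambda_ms}\sum_{l<k}\theta_2(\hat z^l)\,\hat z^l_m .
\]
It is zero or has the sign opposite to $r_m$. The same coordinate of $v^\dagger$ is $e^{-\lambda_ms}r_m/\gamma(\lambda_m)$. Consequently
\begin{equation}\label{eq:gap}
\|\hat v^k-v^\dagger\|\ge D_0:=\frac{|r_m|\sqrt{\gamma_2(\lambda_m)}}{\gamma(\lambda_m)}>0\qquad(k\ge0).
\end{equation}

\smallskip
\emph{Step 2: one regularized step.}
Set
\[
\rho_0=\rho(r),\qquad \mathcal K=\{x\in Y_0:\|x\|=1,\ \rho(x)\ge\rho_0/2\},
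\]
\[
\tau=\frac{1+\bar\rho}2,\qquad C_0=1+\max_{\mathcal K}\|S\|,\qquad V=\frac{C_0\|r\|}{1-\tau}.
\]
Consider a step of \eqref{eq:alg} from a $Y_0$-valued control $v$, with residual $z=r-Lv$, such that
\begin{equation}\label{eq:hyp}
\|v\|\le V,\qquad M\alpha\le\|z\|\le\|r\|,\qquad\rho(z)\ge\rho_0/2 .
\end{equation}
The constant $M$ will be chosen large. The constants $C_1,C_2$ below do not depend on $M$ or $\alpha$.

The negative gradient is $\|z\|h$, where $h=L^*x-w$, $x=z/\|z\|\in\mathcal K$ and $w=\alpha v/\|z\|$. The increment is $d=\|z\|\sum_it_i\pi_ih$, where
\[
\sum_{l=1}^n\ip{\pi_ih}{A\pi_lh}\,t_l=\|\pi_ih\|^2\qquad(1\le i\le n).
\]
For $w=0$ and $\alpha=0$, the matrix is the Gram matrix of the $G_ix$, and the solution is $(\theta_i(x))_i$. The inverse of this matrix is bounded on the compact set $\mathcal K\subset\mathcal O$. For the actual $w$ and $\alpha$, the matrix and the right side change by $O(\|w\|+\alpha)$, and
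\[
\|w\|+\alpha\le(V+\|r\|)\,\alpha/\|z\|\le(V+\|r\|)/M .
\]
Thus, for large $M$, the increment and the new residual $z^+=z-Ld$ satisfy
\begin{equation}\label{eq:pert}
\|d-S(z)\|\le C_1\alpha,\qquad\|z^+-F(z)\|\le C_1\alpha .
\end{equation}
By Proposition~\ref{prop:sign}(b), $F(z)/\|F(z)\|\in\mathcal K$. The vector $z^+/\|F(z)\|$ is within $2C_1\alpha/(\rho_0\|z\|)$ of it, and $\rho$ has bounded gradient in a fixed neighborhood of $\mathcal K$. For large $M$ we obtain
\begin{equation}\label{eq:step}
\|d\|\le C_0\|z\|,\qquad 0<\|z^+\|\le\tau\|z\|,\qquad\rho(z^+)\ge\rho(z)-C_2\alpha/\|z\| .
\end{equation}
Fix such an $M$, with also $C_2/(M(1-\tau))\le\rho_0/2$.

\smallskip
\emph{Step 3: the fast phase.}
Let $\alpha\le\|r\|/M$ and $z^k=r-Lv^k$. We claim that \eqref{eq:hyp} holds at step $k$ as long as $\|z^0\|,\dots,\|z^k\|\ge M\alpha$. Indeed, suppose that it holds at the earlier steps. Then \eqref{eq:step} gives $\|z^k\|\le\tau^k\|r\|$ and $\|v^k\|\le V$. It also gives $\|z^l\|\ge\tau^{l-k}M\alpha$ for $l<k$, so that
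\[
\rho(z^k)\ge\rho_0-C_2\sum_{l<k}\frac{\alpha}{\|z^l\|}\ge\rho_0-\frac{C_2}{M(1-\tau)}\ge\frac{\rho_0}2 .
\]
This proves the claim.

Let $j$ be the first index with $\|z^{j+1}\|<M\alpha$. Then $j=O(\log(1/\alpha))$. By \eqref{eq:pert}, $\frac12\rho_0\|z^j\|\le\|F(z^j)\|\le(M+C_1)\alpha$. Hence $\|z^j\|$ and $\|v^{j+1}-v^j\|$ are $O(\alpha)$. For a constant $C_3$ independent of $\alpha$,
\begin{equation}\label{eq:small}
E_j-E_{j+1}=\ip{v^{j+1}-v^j}{A(v^{j+1}-v^j)}\le C_3\alpha^2,\qquad E_j\le2J(v^j)\le C_3\alpha .
\end{equation}

Fix $k$ and let $\alpha\to0$. By induction on $k$, using \eqref{eq:pert} and continuity on $\mathcal O$, we have $k\le j$ eventually, $z^k\to\hat z^k\neq0$ and $v^k\to\hat v^k$. For $l\le j$, the $l$-th increments of both control sequences are at most $C_0\|r\|\tau^l$. It follows that $\max_{k\le j}\|v^k-\hat v^k\|\to0$. Since $\vs\to v^\dagger$, \eqref{eq:gap} yields, for small $\alpha$,
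\begin{equation}\label{eq:early}
D_0/2\le\|e^k\|\le V+\|v^\dagger\|\qquad(0\le k\le j).
\end{equation}

\smallskip
\emph{Step 4: the slow phase.}
By \eqref{eq:early}, $E_j\ge\alpha D_0^2/4$. By \eqref{eq:small}, Lemma~\ref{lem:slow} applies with $\delta=4C_3\alpha/D_0^2$ for small $\alpha$. It gives
\[
\frac{D_0^4}{16C_3\|A\|}(1-\delta)^{k-j}\le\|e^k\|^2\le C_3\,q^{2(k-j)}\qquad(k\ge j).
\]
As $\alpha j$ is bounded, these bounds and \eqref{eq:early} prove \eqref{eq:stall}. This completes (b).

\smallskip
For (c), let $K_l$ be the restriction of $LP_r^{(l)}L^*$ to $Y_0$. By \eqref{eq:limit}, these operators on $Y_0$ converge to an operator $K$ with
\[
\ip\mu{K\mu}=\int_0^T\frac{\big(\sum_j\mu_jr_je^{-2\lambda_js}\big)^2}{\|p_r(s)\|^2}\,ds>0\qquad(\mu\in Y_0\setminus\{0\}).
\]
So $\mu_l=K_l^{-1}r$ exists for large $l$ and converges. Apply Lemma~\ref{lem:fine} with $r_l=r$. The function $\theta$ is not constant, because $r=L(\theta p_r)$ is not an eigenvector of $G$. Thus $D_l$ has a positive limit, and Proposition~\ref{prop:one} gives common constants for all large $l$. Part (b) covers the finitely many remaining partitions.
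\end{proof}

\begin{remark}
If $m=1$, then $\vs$ is a multiple of $g^0$, and both iterations stop after one step. The hypothesis $m\ge2$ is therefore necessary.
\end{remark}

\subsection{Control on a subdomain}
For a general control region the operators $G_i$ need not commute. We construct mismatches to which Proposition~\ref{prop:one} applies.

\begin{theorem}\label{thm:local}
Let $\Omega_c\subset\Omega$ be any nonempty open set.
\begin{enumerate}
\item[(a)] For every partition with $n\ge2$, there is a reachable mismatch $r$, independent of $\alpha$, for which the enhanced iteration stalls, while
\begin{equation}\label{eq:robust}
\lim_{k\to\infty}\ \sup_{0<\alpha\le1}\|u^k-\vs\|=0 .
\end{equation}
\item[(b)] Given a sequence of such partitions with mesh tending to zero, one can choose a bounded sequence of mismatches $r_l$, one for each partition, so that the constants in \eqref{eq:stall} are independent of $l$ and \eqref{eq:robust} holds uniformly in $l$.
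\end{enumerate}
\end{theorem}

\begin{proof}
(a) By Lemma~\ref{lem:rigid} and Proposition~\ref{prop:plain}(b), it is enough to find a nonzero $r\in\spn\{G_1r,Gr\}$ that is not an eigenvector of $G$. Let $(\psi_j)$ be an orthonormal basis with $G_1\psi_j=a_j\psi_j$, $a_j>0$. If some $\psi_j$ is not an eigenvector of $G$, take $r=\psi_j$.

Otherwise $G\psi_j=b_j\psi_j$ with $b_j>0$. The sequence $b_j$ is not constant, since $G$ is compact. The sequence $a_j/b_j$ is not constant either. Indeed, if $\Lambda\varphi=\lambda\varphi$ with $\varphi\neq0$, then
\[
\frac{\ip\varphi{G_1\varphi}}{\ip\varphi{(G-G_1)\varphi}}
=\frac{\int_0^{s_1}e^{2\lambda(s_1-s)}ds}{\int_{s_1}^Te^{-2\lambda(s-s_1)}ds},
\]
which is strictly increasing in $\lambda$. So $G_1$ is not a multiple of $G$.

Choose two indices with different values of $b_j$. If their ratios $a_j/b_j$ agree, choose a third index with a different ratio; its value of $b_j$ differs from one of the first two. In either case there are $i,j$ with $b_i\ne b_j$ and $a_i/b_i\ne a_j/b_j$. For $r=\psi_i+\psi_j$, the vectors $G_1r$ and $Gr$ span the plane of $\psi_i,\psi_j$, and $r$ is not an eigenvector of $G$.

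\smallskip
(b) If $\Omega\setminus\Omega_c$ has measure zero, use Theorem~\ref{thm:full}. Otherwise let $\chi$ be the indicator of this set, normalized in $Y$.

For $s>0$, the operator $e^{-s\Lambda}$ is positivity improving: it maps nonzero nonnegative functions to almost everywhere positive ones \cite{Davies}. The same then holds for $G$. For a compact, positive semidefinite, positivity improving operator, the norm is a simple eigenvalue with a positive eigenfunction \cite[Theorem XIII.43]{RS}. Let $b=\|G\|$, and let $\phi>0$ be the corresponding unit eigenfunction.

The range of $P_x$ contains $L^*x$. Hence, for every partition and every $x\neq0$,
\[
0\le L(I-P_x)L^*\le G-\frac{Gx\otimes Gx}{\ip x{Gx}} .
\]
The right side is continuous in $x$, and has norm less than $b$ at $x=\phi$. So there are $0<\omega<1$ and $0<\eta<\|\mathcal B^*\phi\|$, independent of the partition, such that
\[
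\|L(I-P_x)L^*\|\le\omega b\qquad\text{on } X=\{x\in Y:\|x-\phi\|\le\eta\}.
\]
Every $x\in X$ satisfies $\mathcal B^*x\ne0$ and $\ip x\phi>0$. Put
\[
\mu=b^{-1}\big(\phi+(1-\omega)\eta\chi\big),\qquad\Phi(x)=LP_xL^*\mu .
\]
Since $(I-P_x)L^*x=0$, we have
\[
\Phi(x)-\phi=b^{-1}L(I-P_x)L^*(x-\phi)+b^{-1}(1-\omega)\eta\,LP_xL^*\chi .
\]
For $x\in X$ the two terms have norms at most $\omega\eta$ and $(1-\omega)\eta$, so $\Phi$ maps $X$ into itself. It is continuous by \eqref{eq:P}. Its values lie in the compact set $\overline{\{Lv:\|v\|\le\|L^*\mu\|\}}$, which does not depend on the partition. Schauder's theorem gives, for the $l$-th partition, a fixed point
\[
r_l=LP^{(l)}_{r_l}L^*\mu\in X .
\]

Every subsequence of $(r_l)$ has a further subsequence converging to some $r\in X$, and Lemma~\ref{lem:fine} applies to it. Suppose that the resulting function $\theta$ were constant. Then $r=\theta Gr$ would be an eigenvector of $G$ not orthogonal to $\phi$. So $r=t\phi$ with $t>0$, and
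\[
\theta(s)=\frac1{bt}\left(1+(1-\omega)\eta\,\frac{\ip{p_\chi(s)}{p_\phi(s)}}{\|p_\phi(s)\|^2}\right).
\]
The last quotient is continuous, vanishes at $s=0$, and is positive for $s>0$. This is a contradiction.

It follows that $\liminf D_l>0$, and that the controls $P^{(l)}_{r_l}L^*\mu$ form a relatively compact set. So do their projections $v_l^\dagger$ onto $(\ker L)^\perp$. Since $\mu$ is fixed, Propositions~\ref{prop:one} and \ref{prop:plain}(b) give the uniform assertions for large $l$. For the finitely many remaining indices, take the mismatches from (a).
\end{proof}

\begin{remark}[Discretization in space]
Let $\Lambda$ be a symmetric positive definite matrix. If $\mathcal B=I$, the proof of Theorem~\ref{thm:full} applies to \emph{every} nonzero mismatch that is not an eigenvector of $\Lambda$. Lemma~\ref{lem:rigid} is then immediate, since $\theta p_r=p_x$ means $\theta(s)r=x$.

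Now let $\mathcal B$ be any matrix such that $(\Lambda,\mathcal B)$ is controllable; it may represent a boundary control. If neither $\Lambda$ nor $G$ is a multiple of the identity, the proof of Theorem~\ref{thm:local}(a) still applies. It needs Lemma~\ref{lem:rigid} only for step functions $\theta$, and this case follows from the analyticity of $p_r$ and $p_x$ in $s$. By Proposition~\ref{prop:plain}(a), the plain iteration then converges linearly, with a factor independent of $\alpha$.
\end{remark}

\section{A test problem}

The bounds of Proposition~\ref{prop:one} can be evaluated without running the algorithm. We take $\Omega=(0,1)^2$, $\sigma=0.01$ and $T=6.4$, as in \cite{Riahi}, but with $\Omega_c=\Omega$. We use two equal windows, $y_0=0$ and
\[
y^{target}=2\sin(\pi x_1)\sin(\pi x_2)+2\sin(2\pi x_1)\sin(2\pi x_2).
\]
Thus $r_1=r_2=1$, $\lambda_1=0.02\pi^2$ and $\lambda_2=0.08\pi^2$. The coefficients of $\bar v=\sum_i\theta_i\pi_ip_r$ solve $\sum_i\theta_i\gamma_i(\lambda_j)=1$, and $\mu$ solves $\ip\mu{G_ir}=\theta_i\ip r{G_ir}$. Rounded values are
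\[
\big(\gamma_i(\lambda_j)\big)_{i,j}=\begin{pmatrix}1.8169&0.6292\\0.5137&0.0040\end{pmatrix},\qquad
(\theta_1,\theta_2)=(1.613,\,-3.760),\qquad \mu=(-3.93,\,17.61).
\]
They give $\|\bar v\|^2\approx13.68$, $\|v^\dagger\|^2\approx2.008$ and $D^2\approx11.68$, and we can take $\beta=28$. By \eqref{eq:rel} and \eqref{eq:one},
\[
\frac{J(v^k)-J(\vs)}{J(\vs)}\ge4.3\,e^{-56\alpha k}\qquad(0<\alpha\le0.008,\ k\ge1).
\]
For the plain iteration, Proposition~\ref{prop:plain}(a) gives $E_k\le2\,(0.573)^{2k}$.

Take $\alpha=10^{-8}$, the small value used in \cite{Riahi}; then $J(\vs)>\alpha$. With one window, the relative error in the cost is below $10^{-11}$ after $40$ iterations. With two windows, the cost is still more than twice its minimum after $2.5$ million iterations.

The final state does not reveal this behavior: after one enhanced iteration it is already within $19\alpha$ of the target. The computations of \cite{Riahi} show a similar symptom, although their data are not covered by our theorems. For problem $\mathcal P_2^\alpha$ with $\alpha=10^{-8}$, Table 2 there reports a smaller state error with sixteen windows than with one, while $\|v^k\|^2$ rises from $5.42\times10^{-7}$ to $2.51\times10^{-3}$.

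\section{Conclusion}

For distributed control of the heat equation, the bound $O(\alpha^{-1}\log(1/\varepsilon))$ for enhanced steepest descent has the right order. This holds for every open control region and every partition with at least two windows, already for the zero initial control and a target independent of $\alpha$. On these targets, the decomposition multiplies the number of iterations needed for a fixed small accuracy by a factor of order $1/\alpha$. With control on the whole domain, this happens for every finite combination of eigenfunctions that involves two or more eigenvalues.

Our lower bounds concern the control and the relative error in the cost, for $\alpha$ below a threshold that depends on the data. They do not exclude a gain for moderate $\alpha$, or when only the final state matters. We leave open whether stalling holds for typical targets with infinitely many modes, and for typical targets when the control acts on a subdomain.

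\appendix
\section{The rule of signs}

The following form of the rule of Descartes and Laguerre is classical \cite[Part Five]{PS}. Zero entries are ignored when sign changes are counted.

\begin{lemma}\label{lem:signs}
Let $\lambda_1<\dots<\lambda_m$. If its coefficients are not all zero, each of the functions
\[
s\mapsto\sum_{j=1}^ma_je^{-2\lambda_js},\qquad\qquad\lambda\mapsto c_0+\sum_{i=1}^nc_i\gamma_i(\lambda)
\]
has at most as many distinct real zeros as its sequence of coefficients has sign changes.
\end{lemma}

\begin{proof}
Both functions have the form $f(x)=\int e^{-2xt}\,\nu(dt)$, with $\nu=\sum a_j\delta_{\lambda_j}$ or $\nu=c_0\delta_0+\sum c_i\mathbf 1_{I_i}\,dt$. Let $N$ be the number of sign changes. Choose one point $t_l$ for each change. In the first case, take it strictly between the two exponents concerned. In the second, take $s_{i-1}$, where $c_i$ is the later of the two coefficients. Then $\prod_{l=1}^N(t-t_l)\,\nu(dt)$ is a nonzero measure of one sign, so its transform has no real zero. Since
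\[
\frac{d}{dx}\big(e^{2xt_l}f(x)\big)=-2e^{2xt_l}\int e^{-2xt}(t-t_l)\,\nu(dt),
\]
Rolle's theorem shows that each factor $t-t_l$ lowers the number of zeros by at most one.
\end{proof}

\end{document}
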